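# Gene-wise recombination versus the estimation of distributions. A kurtosis criterion on the sphere function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recombination that acts independently on each continuous gene is commonly regarded as an approximation to sampling from the univariate marginal distributions. We test this view on the sphere function in high dimension $n$, with non-elitist truncation selection, an off-centre start, and symmetric linear operators that do not depend on $n$. Sampling from the exact marginals needs order $\sqrt n$ generations per digit. Every two-parent blending operator with weights in $[-1/2,3/2]$ is slower by a power of $n$, even if it preserves the variance exactly. This holds for every selected fraction and every population size $N\ge n$. With more parents the decisive quantity is the kurtosis $\kappa$ of the distribution generated by a variance preserving operator. For an infinite population, sufficiently mild selection and large $n$, reducing the error by a factor $\epsilon$ takes order $\sqrt n\ln(1/\epsilon)$ generations if $\kappa\le5$, and order $\sqrt n\,\epsilon^{-(\kappa-5)/8}$ if $5<\kappa<\infty$. Three parents suffice for the first rate.

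## 1 Introduction

Predictions for the Breeder Genetic Algorithm (BGA) start from the response to selection [13],

$$R(t)=b(t)\cdot I\cdot\sigma(t).\tag{1}$$

It gives the gain in mean fitness as the product of heritability, selection intensity and the standard deviation of the fitness. The difficult factor is the last one. Mühlenbein, Bendisch and Voigt [12] approximated it for an algorithm that samples from univariate marginal distributions. On the sphere function they obtained a coefficient of variation near $\sqrt{2/n}$, which predicts order $\sqrt n$ generations per digit. They concluded that gene-wise recombination behaves in the same way, and they asked whether distributions should simply replace sexual recombination.

Their analysis of recombination stops at the second moment. Preservation of mean and variance later became a design rule for real-coded crossover [10, 3]. The effect of two-parent operators on an infinite population was studied in [14], operators with more parents were tested in [7], and a mean-field limit for an algorithm with mutation is quantified in [4]. To our knowledge it has remained open which operators attain the speed of the marginal distributions in high dimension.

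We show that the answer depends on the fourth moment. Let each offspring gene be $\sum_jA_jx^j$, where the $x^j$ are the parental genes and the random weights $A_j$ sum to one. The criterion is

$$E\sum_jA_j^2=1\qquad\text{and}\qquad 3\operatorname{Var}\Big(\sum_jA_j^2\Big)+2E\sum_jA_j^4\le2.\tag{2}$$

On the sphere, for an infinite population under sufficiently mild selection, (2) is necessary and sufficient within the class of operators specified in Corollary 1. With two parents, (2) holds only if genes are exchanged without blending. For the usual two-parent blending operators we prove more: for $n^{1/2+c}$ generations the mean fitness does not fall appreciably below the fitness of the centre of the initial cube. This lower bound covers finite populations $N\ge n$ and every selected fraction (Corollary 2). No independence between the genes is assumed after the first generation.

Three known ideas enter the proofs. Recombination without selection is the smoothing transformation, whose moments and heavy tails are well understood [9, 6, 2]. The normal approximation inside a pedigree is that of the infinitesimal model [1]. Writing genetic gain as a sum of sampling terms over ancestors comes from the theory of long-term contributions [17]. The new work is to control selection over $\sqrt n$ and more generations.

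## 2 The univariate marginal distribution BGA

We minimize

$$f(x)=\sum_{i=1}^nx_i^2 .$$

The initial points are uniform in $[a-1,a+1]^n$, with $0<a\le1$ fixed. The value $a=0$ is excluded because mere contraction would then solve the problem. The centre of the cube has fitness $na^2$, and the expected initial fitness is $n(a^2+1/3)$.

Let $\bar f(t)$ be the mean fitness of generation $t$. As in [12], the complexity $t_\epsilon$ is the first $t$ with $\bar f(t)\le\epsilon n(a^2+1/3)$. The selected fraction $0<\rho<1$ is fixed. The selection intensity $I$ is the standard normal density at its $\rho$-quantile, divided by $\rho$.

Our benchmark is the algorithm UMDBGA of [12] with an infinite population. It conditions the current distribution on its best fraction $\rho$ and passes to the product of the marginals. The following computation confirms the predicted rate.

**Theorem 1.** *Let $\pi_\beta$ have density proportional to $e^{-\beta x^2}$ on $[a-1,a+1]$. Let $e(\beta)$ and $s(\beta)$ be the mean and standard deviation of $x^2$ under $\pi_\beta$. For fixed $0<\epsilon<1$ define $\beta_\epsilon$ by $e(\beta_\epsilon)=\epsilon e(0)$. Then UMDBGA satisfies*

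$$\lim_{n\to\infty}\frac{t_\epsilon}{\sqrt n}=\frac1I\int_0^{\beta_\epsilon}s(\beta)\,d\beta .$$

*As $\epsilon\to0$ the right side is asymptotic to $\ln(1/\epsilon)/(\sqrt2\,I)$.*

**Proof:** The genes are independent with a common law $\nu_t$. One generation multiplies its density by

$$w_t(x)=\rho^{-1}\Pr\Big(x^2+\sum_{i\ge2}x_i^2\le c_t\Big),$$

where $c_t$ is the truncation threshold.

Suppose the density of $\nu_t$ lies between two fixed positive constants on the interval. Then the density of $x_i^2$ is bounded in $L^{3/2}$. Its characteristic function is therefore bounded in $L^3$, and at frequency $y$ it has modulus at most $1-c\min(y^2,1)$. By Fourier inversion, the local central limit theorem holds uniformly over such laws.

Let $s_t$ be the standard deviation of $x_i^2$. It follows that $w_t$, which has mean one, has slope $-(I+o(1))/(s_t\sqrt n)$ as a function of $x^2$. Multiplying over $O(\sqrt n)$ generations gives $d\nu_t/d\pi_{\beta_t}=1+o(1)$ uniformly, where

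$$\beta_{t+1}-\beta_t=\frac{I}{s_t\sqrt n}.$$

This maintains the assumed density bounds while $\beta_t\le\beta_\epsilon+1$, and proves the limit. Finally, $e(\beta)\sim1/(2\beta)$ and $s(\beta)\sim1/(\sqrt2\beta)$ as $\beta\to\infty$. □

## 3 Volume oriented recombination

**Definition:** *An operator with $d\ge2$ parents is an exchangeable random vector $A=(A_1,\dots,A_d)$ with $\sum_jA_j=1$ and finite second moments. It is blending if with positive probability at least two weights are nonzero.*

The only operator that is not blending is discrete recombination, which never creates a new gene value. For $d=2$ we write $A=(\alpha,1-\alpha)$. Every symmetric two-parent rule that commutes with the affine maps of the real line has this form. The law of $A$ does not depend on $n$.

**RBGA**

- **STEP0:** Draw generation $0$ as $N$ independent uniform points of the cube.
- **STEP1:** Keep the $M=\lceil\rho N\rceil$ points with the smallest values of $f$.
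- **STEP2:** Create $N$ offspring independently. For each offspring $z$, draw parents $x^1,\dots,x^d$ uniformly, with replacement, from the kept points. For each gene $i$, draw an independent copy of $A$ and put $z_i=\sum_jA_jx_i^j$.
- **STEP3:** Replace the population by the offspring and return to STEP1.

For $N=\infty$ a generation is a probability distribution, and selection is conditioning on an event $\{f\le c_t\}$ of probability $\rho$. These distributions are absolutely continuous and exchangeable in the genes.

Positive constants $c,C$ may depend on the operator, on $\rho$ and on $a$. They never depend on $n$, $N$ or $t$. With the convention $0^0=0$, put

$$\phi(p)=E\sum_j|A_j|^p,\qquad\Theta=\sum_jA_j^2 .$$

For an offspring $z$, let $\bar x_i$ be the mean of its parents at gene $i$, and let

$$v_i(z)=\frac1{d-1}\sum_j(x_i^j-\bar x_i)^2 .$$

**Lemma 1:** *Given the parents and the unordered weights of gene $i$, the value $z_i$ has mean $\bar x_i$ and variance $(\Theta-1/d)v_i$. Consequently*

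$$E(z_i^2\mid\text{parents})=\frac1d\sum_j(x_i^j)^2+(\phi(2)-1)v_i.\tag{3}$$

*If $\phi(2)=1$, recombination preserves the mean and variance of each gene. Its standardized third and fourth moments, when finite, are mapped by*

$$\mu_3\mapsto\Big(E\sum_jA_j^3\Big)\mu_3,\qquad\mu_4\mapsto\phi(4)\mu_4+3\big(E\Theta^2-\phi(4)\big).\tag{4}$$

**Proof:** Given the unordered weights, their order is a uniform permutation. The first statement is the formula for the mean and variance of a linear permutation statistic. Equation (3) follows from $d^{-1}\sum_j(x_i^j)^2=\bar x_i^2+(1-1/d)v_i$. For the rest, expand the powers of $\sum_jA_j\xi_j$ with independent standardized $\xi_j$. □

**Definition:** *The kurtosis of a blending operator with $\phi(2)=1$ is*

$$\kappa=3+\frac{3\operatorname{Var}\Theta}{1-\phi(4)}\quad\text{if }\phi(4)<1,\qquad\kappa=\infty\quad\text{otherwise}.$$

*An operator is expanding if $\phi(p)>1$ for all $0\le p\le2$.*

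A finite $\kappa$ is the fixed point of the second map in (4). For blending operators, (2) says that $\phi(2)=1$ and $\kappa\le5$. Note that $\kappa=\infty$ implies $\operatorname{Var}\Theta>0$, since a blending operator with $\Theta\equiv1$ has $\phi(4)<1$.

**Lemma 2:** *Consider a blending operator with two parents. If $\phi(2)=1$, then $\phi(4)>1$. If $\phi(2)>1$ and $-1/2\le\alpha\le3/2$, then the operator is expanding.*

**Proof:** Put $\beta=1-\alpha$. We have

$$\alpha^2+\beta^2=1-2\alpha\beta,\qquad\alpha^4+\beta^4=1-4\alpha\beta+2(\alpha\beta)^2 .$$

So $\phi(2)=1$ gives $E\alpha\beta=0$ and $\phi(4)=1+2E(\alpha\beta)^2>1$.

For the second claim let $h(p)=|\alpha|^p+|\beta|^p-1$. We first show

$$h'(2)=\alpha^2\ln|\alpha|+\beta^2\ln|\beta|\le-\alpha\beta=h(2)/2 .$$

For $0\le\alpha\le1$ this follows from $\ln y\le y-1$. Otherwise we may assume $\alpha=1+y$ with $0<y\le1/2$. Taylor's formula gives $(1+y)^2\ln(1+y)\le y+3y^2/2+y^3/3$, so

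$$h'(2)+\alpha\beta\le y^2\big(\tfrac12+\tfrac y3+\ln y\big)<0 .$$

Convexity of $h$ now yields $h(p)\ge ph(2)/2$ for $0<p\le2$. Take expectations. Finally, $\phi(0)>1$ because the operator is blending. □

We need one general fact about truncation. The integral of $\bar f-f$ over the best fraction $y$ of a population is concave in $y$ and vanishes at $0$ and $1$. Its maximum is half the mean absolute deviation. Hence

$$\bar f-\bar f_{\rm selected}\ \ge\ c\cdot\operatorname{mean}|f-\bar f|.\tag{5}$$

## 4 Pedigrees

The pedigree of depth $k$ of an individual, its *root*, has $d^j$ positions at depth $j$. Positions at depth $k$ are *leaves*, and the others are *inner* positions.

Suppose the leaves belong to generation $t$, and condition on the history up to that generation. Under the *free law* $\Pr_0$, the leaves are independent draws from the selected part of generation $t$. The inner positions carry independent weights, and no further selection takes place. Under $\Pr_0$ different genes are independent given the leaves.

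For $N=\infty$, induction on $k$ shows that the true law of a pedigree is the free law conditioned on one event: each inner individual that has to be selected passes the threshold of its generation. Each such individual contributes a factor $\rho$ to the probability of this event. The next lemma gives a comparison for all $N$.

**Lemma 3:** *Draw $\ell$ roots independently from generation $t+k$ or from its selected part. Let $\mathcal D$ be the event that all inner positions are occupied by different individuals. Then*

$$\Pr(\mathcal D^c)\le\ell^2(d/\rho)^{2k}/N .$$

*Let $\mathcal T$ be a union of paths starting at roots, with $j$ inner positions. If the event $\mathcal E$ depends only on the weights at these positions and on the leaves in $\mathcal T$, then*

$$\Pr(\mathcal E\cap\mathcal D)\le\rho^{-j}\Pr\nolimits_0(\mathcal E).$$

**Proof:** For $N=\infty$, let the parents outside $\mathcal T$ keep their true law. Each inner position of $\mathcal T$ then contributes a density factor of at most $1/\rho$.

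For finite $N$, number the individuals of each generation and generate all weights in advance. Assign different individuals to the inner positions of $\mathcal T$, and selected individuals of generation $t$ to its leaves. Each position corresponds to a separate draw. Given the weights and the earlier draws, this draw has the prescribed outcome with probability at most $1/M$. There are at most $N^j$ assignments of the inner positions, and the sum over the leaves produces $\Pr_0(\mathcal E)$. This proves the second bound.

If $\mathcal D$ fails, take a coincidence of minimal depth. The two paths leading to it contain $j\le2k$ positions but only $j-1$ individuals. The same count bounds its probability by $N^{j-1}M^{-j}\le\rho^{-2k}/N$. There are at most $\ell^2d^{2k}$ pairs of inner positions. □

Let $g(z)$ be a quantity determined by the earlier generations and by the parents and weights of $z$. Write $\mathsf Pg(z)$ for its average over the parents of $z$, with $\mathsf Pg=0$ in generation $0$. Put

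$$\mathsf Sg=g+\mathsf Pg+\mathsf P^2g+\cdots.$$

Then $g=\mathsf S(g-\mathsf Pg)$. The next lemma limits how much selection can accumulate over any number of generations. Here and below, $z_t$ is a random individual of generation $t$.

**Lemma 4:** *Let $p\ge2$ satisfy $\rho d^{p-1}>1$, and let $g\ge0$. For all $N$, $T$ and $x>0$,*

$$\Pr\Big(\text{the mean of }\mathsf Sg\text{ reaches }x\text{ in some generation }t\le T\Big)\le\frac Cx\sum_{t\le T}\big(Eg(z_t)^p\big)^{1/p}.$$

**Proof:** Let $G=\mathsf Sg$, and let $\|\cdot\|_t$ be the $L^p$ norm over generation $t$. For a constant $K\ge1$ define

$$U_t=\inf_{b\ge0}\big\{b+K\|(G-b)_+\|_t\big\}.$$

This is at least the mean of $G$.

Fix $b$ and put $y=\rho^{-1/p}\|(G-b)_+\|_t$. For the parents of a new offspring, the variables $Z_j=(G(x^j)-b)_+$ are independent, with $L^p$ norms at most $y$. Let $L>0$. If at most one $Z_j$ exceeds $Ly$, then $d^{-1}\sum_jZ_j-Ly\le\max_jZ_j/d$. Otherwise the left side is at most $\max_jZ_j$, and a second variable exceeds $Ly$. By Markov's inequality,

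$$E\Big(\frac1d\sum_jZ_j-Ly\Big)_+^p\le\big(d^{1-p}+d^2L^{-p}\big)y^p .$$

Choose $L$, and then $K$, so large that

$$\rho^{-1/p}\big(L+K(d^{1-p}+d^2L^{-p})^{1/p}\big)\le K .$$

Use $b+Ly$ in the definition of $U_{t+1}$. The inequalities of Jensen and Minkowski give

$$E(U_{t+1}\mid\text{past})\le U_t+K\,E\big(g(z_{t+1})^p\mid\text{past}\big)^{1/p}.$$

Also $EU_0\le K(Eg(z_0)^p)^{1/p}$. Stop when $U_t$ first reaches $x$ and take expectations. □

## 5 Computational complexity for finite kurtosis

In this section $N=\infty$, all moments of $A$ are finite, and

$$\phi(2)=1,\qquad\phi(4)<\rho<1.\tag{6}$$

Since $1\le E\Theta^2\le d\phi(4)$, this implies $d\rho>1$. Fix $p>4$ with $\phi(p)<\rho$.

For an exchangeable distribution with gene mean $m$ and gene variance $\sigma^2$, put $\xi_i=(x_i-m)/\sigma$. We write sd for the standard deviation and $E^s$ for the expectation after selection.

**Lemma 5:** *Let $n$ be large. Consider any generation, its selected part, or a distribution obtained from the latter by repeated recombination without selection. Then $E|\xi_1|^p\le C$, and*

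$$\operatorname{sd}\sum_ig_i(\xi_i)\le C\Big(\sum_ig_i'(0)^2\Big)^{1/2}+C\sqrt n\,\max_i\|g_i''\|_\infty\tag{7}$$

*for all $C^2$ functions $g_i$. If $\xi^1,\dots,\xi^d$ are independent with such a distribution and $H$ is a fixed polynomial of degree at most four, then*

$$E\Big|\frac1n\sum_iH(\xi_i^1,\dots,\xi_i^d)-EH\Big|\to0\quad(n\to\infty),\tag{8}$$

*uniformly over these distributions.*

**Proof:** Let $\mu=E|\xi_1|^p$, and let $\Gamma_1^2$ be the largest eigenvalue of the covariance matrix of $\xi$. Let $\Gamma_2$ be the supremum of $n^{-1/2}\operatorname{sd}\sum_ig_i(\xi_i)$ over functions with $g_i'(0)=0$ and $|g_i''|\le1$. We bound these three numbers by induction. They are bounded in generation $0$.

*Selection.* Selection multiplies a standard deviation by at most $\rho^{-1/2}$, and shifts a mean by at most $\rho^{-1/2}$ standard deviations. Apply this to $\sum_i\xi_i$ and $\sum_i\xi_i^2$. By exchangeability, $m$ and $\sigma$ change by $O(\sigma/\sqrt n)$ as long as $\Gamma_1,\Gamma_2$ are bounded. After selection the three numbers are thus at most

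$$\rho^{-1}\mu+o(1),\qquad\rho^{-1/2}\Gamma_1+o(1),\qquad\rho^{-1/2}\Gamma_2+o(1).$$

*Recombination.* We claim that the new values satisfy

$$\mu'\le\phi(p)\mu+C\mu^{1-1/p},\qquad\Gamma_1'^2\le\Gamma_1^2/d+1,\qquad\Gamma_2'\le\Gamma_2/\sqrt d+C\Gamma_1+C\mu^{2/p}.$$

The first bound follows from $|\sum_jy_j|^p\le\sum_j|y_j|^p+C\sum_{j\ne l}|y_j|^{p-1}|y_l|$. The second holds because covariances between different genes are divided by $d$.

For the third, condition on the parents. The expected conditional variance of $\sum_ig_i$ is at most $Cn\mu^{4/p}$. The conditional mean is $\sum_iG_i(\xi_i^1,\dots,\xi_i^d)$, where $G_i(y)=Eg_i(\sum_jA_jy_j)$. We have $|\partial_j^2G_i|\le EA_j^2=1/d$, and $|\partial_jG_i|\le C\sum_l|y_l|$ at $y_j=0$. The Efron–Stein inequality over the $d$ parents bounds the variance of the conditional mean by $dn(C\Gamma_1+\Gamma_2/d)^2$. This proves the claim.

Since $\phi(p)<\rho$ and $d\rho>1$, the induction closes. One chooses the bounds for $\mu$ and $\Gamma_1$ first, then the bound for $\Gamma_2$, and then $n$ large. This gives (7).

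If $H$ is smooth with compact support, (7) and the Efron–Stein inequality show that the average in (8) has variance $O(1/n)$. Polynomials of degree at most four follow by truncation, because $p>4$. □

By (8), selection changes $\mu_3$ and $\mu_4$ by $o(1)$. Both maps in (4) are contractions, since $\phi(3)^2\le\phi(2)\phi(4)<1$. Therefore

$$\mu_3\to0,\qquad\mu_4\to\kappa\qquad\text{whenever }n\to\infty\text{ and }t\to\infty.\tag{9}$$

Let $m_t$ and $\sigma_t^2$ be the gene mean and variance in generation $t$. Put $r=m_t/\sigma_t$ and $s=(\kappa-1+4r^2)^{1/2}$, and define

$$L=\frac1{\sqrt n}\sum_i\xi_i,\quad Q=\frac1{\sqrt n}\sum_i(\xi_i^2-1),\quad F=\frac{Q+2rL}s,\quad G=\frac{(\kappa-1)L-2rQ}s .$$

Then $f=\bar f(t)+\sqrt n\,\sigma_t^2sF$. So selection acts on $F$. We show that it asymptotically leaves $G$ alone.

**Lemma 6:** *Let $J_t=-E^sF$. Then $0\le J_t\le C$. Whenever $n\to\infty$ and $t\to\infty$, we have $\liminf J_t\ge c$ and $E^sG\to0$.*

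**Proof:** The coefficients of $L$ and $Q$ in $F$ and $G$ are bounded. So (7) gives the upper bound.

Fix $k$ and consider the pedigree of depth $k$ of $z_t$. Use the same functions $L,Q,F,G$ at all positions. They are affine in $\sum_ix_i$ and $\sum_ix_i^2$. By Lemma 1, the *innovations* $L-\mathsf PL$ and $Q-\mathsf PQ$ are therefore, given the parents, sums of $n$ independent centred terms.

Work first under the free law. In units of $\sigma_t$, the gene means and variances in the pedigree differ from those of generation $t$ by $O(k/\sqrt n)$. By (8) and (9), the conditional covariance matrix of the two innovations converges in probability to

$$(1-1/d)\operatorname{diag}(1,\kappa-1).$$

Lyapunov's condition holds in probability because $p>4$. The innovations of $F$ and $G$ are thus asymptotically normal and independent, with variances $1-1/d$ and $(1-1/d)(\kappa-1)$. Condition successively from the leaves to the root. Given the leaves, all innovations of $F$ and $G$ in the pedigree converge jointly, in probability, to independent normal variables.

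The true law, for an unselected or a selected root, is the free law conditioned on an event of probability at least $\rho^{d^k}$. Given the leaves, this event is a polyhedron in the innovations of $F$ alone. Convergence to a nondegenerate normal law is uniform over convex sets, and the innovations are bounded in $L^2$. Hence every innovation of $G$ has mean $o(1)$ under both true laws. The same is then true of their linear combination $G-\mathsf P^kG$.

It remains to treat $\mathsf P^kG$. The variance of $G$ at the leaves is bounded. Averaging over parents divides a variance by $d$, and selection multiplies it by at most $1/\rho$. Thus $\mathsf P^kG$ has variance at most $C(d\rho)^{-k}$ in generation $t$. Since $EG=0$, we obtain

$$\limsup|E^sG|\le C(d\rho)^{-k/2}.$$

Now let $k\to\infty$. Finally, (5) gives $J_t\ge cE|F|\ge\frac c2E|F-\mathsf PF|$, and the normal limit bounds this from below. □

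We can now state the first main result. Equation (10) supplies the link between mean and variance that is missing from (1).

**Theorem 2.** *Let $N=\infty$, let $A$ have finite moments of all orders, and assume (6). For every fixed $\tau$, uniformly in $t\le\tau\sqrt n$,*

$$m_t=a\,(3\sigma_t^2)^{2/(\kappa-1)}+o(1).\tag{10}$$

*There are constants $c,C$ such that for every $0<\epsilon\le1/2$ and all $n\ge n_0(\epsilon)$,*

$$c\,h(\epsilon)\le\frac{t_\epsilon}{\sqrt n}\le C\,h(\epsilon),\qquad h(\epsilon)=\begin{cases}\ln(1/\epsilon),&\kappa\le5,\\ \epsilon^{-(\kappa-5)/8},&\kappa>5.\end{cases}\tag{11}$$

*If $\kappa<5$, then $n_0$ does not depend on $\epsilon$, and RBGA converges linearly in every dimension $n\ge n_0$.*

**Proof:** Recombination preserves the gene mean and variance. Hence

$$m_{t+1}-m_t=\frac{\sigma_tE^sL}{\sqrt n},\qquad\sigma_{t+1}^2-\sigma_t^2=\frac{\sigma_t^2E^sQ}{\sqrt n}-(m_{t+1}-m_t)^2 .$$

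In particular, $m_t$, $\sigma_t$ and $1/\sigma_t$ are bounded for $t\le\tau\sqrt n$.

We have $L=(2rF+G)/s$ and $Q=((\kappa-1)F-2rG)/s$. Define $u_0=0$ and $\Delta u=u_{t+1}-u_t=J_t/(s\sqrt n)$. Lemma 6 gives

$$m_{t+1}-m_t=-2m_t\Delta u+o(\sigma_t/\sqrt n),\qquad\sigma_{t+1}^2-\sigma_t^2=-(\kappa-1)\sigma_t^2\Delta u+o(\sigma_t^2/\sqrt n),\tag{12}$$

as $n,t\to\infty$. Any bounded number of initial generations contributes only $O(n^{-1/2})$. Therefore, uniformly in $t\le\tau\sqrt n$,

$$m_t=ae^{-2u_t}+o(1),\qquad3\sigma_t^2=e^{-(\kappa-1)u_t}+o(1).$$

This proves (10). It also gives

$$\int_0^{u_t}\big(\kappa-1+12a^2e^{(\kappa-5)u}\big)^{1/2}du=\frac1{\sqrt n}\sum_{j<t}J_j+o(1).$$

Up to $o(1)$, the right side lies between $ct/\sqrt n$ and $Ct/\sqrt n$.

The target is reached when $u_t$ passes, up to $o(1)$, the solution $u_\epsilon$ of

$$a^2e^{-4u}+\tfrac13e^{-(\kappa-1)u}=\epsilon\big(a^2+\tfrac13\big).$$

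This solution is $\ln(1/\epsilon)/\min(4,\kappa-1)+O(1)$, and it is bounded away from zero. Evaluating the integral at $u_\epsilon$ proves (11).

Now let $\kappa<5$. By (12), the increment of $r$ is

$$\tfrac12(\kappa-5)\,r\,\Delta u+o\big((1+|r|)/\sqrt n\big).$$

For $n\ge n_0$ and $t\ge t_0$ it points towards zero whenever $2\le|r|\le3$. Initially $r=\sqrt3a<2$. So for large $n$ we have $|r|\le3$ in all generations. Finally,

$$\frac{\bar f(t+1)}{\bar f(t)}=1-\frac{sJ_t}{(1+r^2)\sqrt n}.$$

This lies between $1-C/\sqrt n$ and $1-c/\sqrt n$ for all $t\ge t_0$. □

The number five can be read off from (12). The distance of the mean from the optimum decays at rate $2$, and the standard deviation decays at rate $(\kappa-1)/2$. For $\kappa>5$ the population contracts faster than it approaches the optimum.

## 6 Lower bounds

In this section $n\le N\le\infty$, and $0<\rho<1$ is arbitrary.

**Definition:** *RBGA makes no progress for $T=T(n)$ generations if, for every $\delta>0$, with probability tending to one,*

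$$\bar f(t)\ge(1-\delta)na^2\quad\text{for all }t\le T.$$

In that case $t_\epsilon>T$ with probability tending to one, for every fixed $\epsilon<a^2/(a^2+1/3)$.

We measure the diversity of the parents of $z$ in two ways:

$$D_1(z)=\frac1n\sum_iv_i(z),\qquad D_2(z)=\Big(\frac1n\sum_iv_i(z)^2\Big)^{1/2}.$$

Both are zero in generation $0$. The first limits how fast the population can move. When $\phi(2)=1$ and $\kappa=\infty$, the second forces selection to use up the initial mean fitness, and the next lemma shows that it is much larger than the diversity of the distant ancestors.

For a fixed gene, let $W_u$ be the product of the weights on the path from an individual to its ancestor $u$. If $\phi(2)=1$, the sums of $W_u^2$ over depth $k$ form a martingale. Adding the variances of its increments gives

$$\Omega_k:=E\Big(\sum_{u\text{ at depth }k}W_u^2\Big)^2=1+\operatorname{Var}\Theta\sum_{j<k}\phi(4)^j.\tag{13}$$

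**Lemma 7:** *Let $\phi(2)=1$, and let $A$ have finite moments of all orders. Put $B=n^{1/100}$, $\tilde D=n^{-1}\sum_i\min(v_i,B)$ and $k=\lfloor c_1\ln n\rfloor$, where $c_1>0$ is small. For large $n$ and every $t$, with probability at least $1-n^{-1/2}$,*

$$\mathsf P^{k+1}\tilde D(z_t)\le C\,\Omega_k^{-1/2}\big(D_2(z_t)+1\big).$$

**Proof:** The left side vanishes for $t<k+2$. Otherwise take the free pedigree of depth $k+2$ and condition on its leaves.

Let $x,y$ be two of the parents of the root, and let $u$ run over the $d^k$ ancestors of $x$ that lie $k$ generations before $x$. The numbers $b_{iu}=\min(v_i(u),B)$ are fixed by the leaves. Let $b_i$ be their average over $u$. Put $V_i=\sum_uW_u^2b_{iu}$, with the path weights of gene $i$ from $x$ to $u$.

The function $(b_{iu})_u\mapsto EV_i^2$ is convex and invariant under the automorphisms of the tree. These act transitively on the positions $u$. Averaging over them gives

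$$EV_i^2\ge\Omega_kb_i^2 .$$

Now condition also on all weights except those that create the individuals $u$. Then $x_i-y_i$ is a constant plus a sum of independent centred terms. These have variances $(1-1/d)W_u^2v_i(u)$ and bounded kurtosis. By the Paley–Zygmund inequality, $(x_i-y_i)^2\ge V_i/4$ with conditional probability at least $c$.

Let $Y_i$ equal $(V_i/8d)^2$ on this event and zero otherwise. Since $v_i(z_t)\ge(x_i-y_i)^2/(2d)$, we have $v_i(z_t)^2\ge Y_i$. Given the leaves, the $Y_i$ are independent, with

$$EY_i\ge c\,\Omega_kb_i^2,\qquad EY_i^2\le B^4C^k .$$

For independent nonnegative variables, the sum falls more than $\lambda$ below its mean with probability at most $\exp(-\lambda^2/(2\sum_iEY_i^2))$ [11]. Take $\lambda=n$. Outside an event of free probability $\exp(-n/(2B^4C^k))$,

$$D_2(z_t)^2+1\ge c\,\Omega_k\,\frac1n\sum_ib_i^2\ge c\,\Omega_k\big(\mathsf P^k\tilde D(x)\big)^2 .$$

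Apply this to each of the $d$ parents. Choose $c_1$ so small that $C^k$ and $(d/\rho)^{2k+4}$ are at most $n^{1/4}$. By Lemma 3, the true failure probability is at most

$$d\rho^{-n^{1/4}}\exp(-n^{0.7}/2)+n^{-3/4}.$$

This is below $n^{-1/2}$ for large $n$. □

**Theorem 3.** *Let $n\le N\le\infty$ and $0<\rho<1$. Let $A$ be blending, with finite moments of all orders. Then there is $c>0$ such that RBGA makes no progress for $T$ generations in the following cases.*

1. *$\phi(2)<1$ and $T=n^{1/2+c}$. If $\rho>1/d$, any $T=o(n)$ is allowed.*
2. *$\phi(2)=1$, $\phi(4)>1$ and $T=n^{1/2+c}$.*
3. *$\phi(2)=\phi(4)=1$ and $T=\sqrt n\,(\ln n)^c$.*

**Proof:** Let $Z(z)=n^{-1}\sum_iz_i-a$ and $\zeta=Z-\mathsf PZ$. Then $|Z|\le\mathsf S|\zeta|$ and $f\ge n(a+Z)^2$. It suffices to show that the largest mean of $\mathsf S|\zeta|$ in the generations $t\le T$ tends to zero in probability. Call this maximum $X$.

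In generation $0$, every $L^p$ norm of $\zeta$ is $O(n^{-1/2})$. In later generations, Lemma 1 and the Marcinkiewicz–Zygmund inequality allow us to write

$$\sqrt n\,|\zeta|=\omega\sqrt{D_1},$$

where every moment of $\omega$, given the parents, is bounded. Fix $p$ as in Lemma 4, with $p=2$ if $\rho>1/d$.

By (3), $\bar f(t)$ is a nonnegative supermartingale. So it ever exceeds $\Lambda n$ with probability at most $C/\Lambda$. We fix $\Lambda$ and let it tend to infinity at the end. When Lemma 4 is applied, $g$ is set to zero for individuals born after the first such excess. Before that time, selected individuals have $f\le C\Lambda n$ by Markov's inequality, and hence $D_1\le C\Lambda$. Factors below may depend on $\Lambda$, but exponents do not.

*Case 1.* By (3),

$$E\bar f(t+1)\le E\bar f(t)-(1-\phi(2))\,n\,ED_1(z_{t+1}).$$

Thus $\sum_tED_1(z_t)\le C$. Lemma 4, the bound on $D_1$ and Hölder's inequality show that $X$ is, in probability, of order at most

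$$n^{-1/2}\Big(1+\sum_{t\le T}\big(ED_1(z_t)\big)^{1/p}\Big)\le Cn^{-1/2}T^{1-1/p}.$$

This tends to zero if $T=o(n^{p/(2p-2)})$.

*Cases 2 and 3.* Here $\operatorname{Var}\Theta>0$. Let $\Theta_i$ be the value of $\Theta$ at gene $i$ of an offspring. Condition on the unordered weights and use Lemma 1. For $t\ge1$ this gives

$$E\big|f(z_t)-E(f(z_t)\mid\text{parents})\big|\ge E\Big|\sum_i(\Theta_i-1)v_i\Big|\ge c\sqrt n\,ED_2(z_t).$$

The last step holds because, given the parents, the sum has bounded kurtosis.

The left side is at most $2E|f(z)-f(z')|$ for two different offspring $z,z'$. This in turn is at most four times the expected mean absolute deviation of generation $t$. By (3) and (5),

$$E\bar f(t+1)\le E\bar f(t)-c\sqrt n\,ED_2(z_t),$$

and therefore

$$\sum_tED_2(z_t)\le C\sqrt n.\tag{14}$$

Take $B$, $k$ and $\tilde D$ from Lemma 7, and put

$$g=(D_1-\tilde D)+\mathsf P^{k+1}\tilde D,\qquad\theta=B^{-1/2}+\Omega_k^{-1/2}.$$

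Then $g\le C$ and $\mathsf SD_1\le C(k+1)+\mathsf Sg$. Moreover,

$$D_1-\tilde D\le\min(C,D_2^2/B)\le CD_2/\sqrt B .$$

Since $T\ge\sqrt n$, Lemma 7 and (14) give $\sum_{t\le T}Eg(z_t)\le CT\theta$. As $g$ is bounded, it follows that

$$\sum_{t\le T}\big(Eg(z_t)^p\big)^{1/p}\le CT\theta^{1/p}.$$

Now use $\sqrt n|\zeta|\le\lambda\omega^2+D_1/\lambda$ with $\lambda=\theta^{1/(2p)}$. Apply Lemma 4 to $\omega^2$, to $g$, and to the contribution of generation $0$. In probability, $X$ is of order at most

$$n^{-1/2}\big(1+k/\lambda+T\lambda\big).$$

The first two terms tend to zero. By (13), $\theta\le n^{-c}$ if $\phi(4)>1$, and $\theta\le C(\ln n)^{-1/2}$ if $\phi(4)=1$. So the third term also tends to zero for the stated $T$. □

We turn to expanding operators. Their gain in variance could lie in rare values that selection removes. We therefore show that typical values spread out too.

**Lemma 8:** *Let $A$ be expanding and $q>0$. Every large $k$ can be written as $k=j+h+1$, with $j$ bounded, so that the following holds. Fix a gene and $r>0$ in a free pedigree of depth $k$. Call a position at depth $k-1$ open if its first two parents differ by more than $r$ in this gene. Call the leaves rich if, for each position at depth $j$, at least half of its $d^h$ ancestors at depth $k-1$ are open. Given rich leaves, the gene of the root lies in any fixed interval of length $4r$ with probability at most $q/8$.*

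**Proof:** Let $\mathcal Q(X,l)$ be the largest probability that $X$ lies in an interval of length $l$. The Kolmogorov–Rogozin inequality [15, Ch. III] states that, for independent $X_u$ and $0<l_u\le l$,

$$\mathcal Q\Big(\sum_uX_u,l\Big)\le Cl\Big(\sum_ul_u^2\big(1-\mathcal Q(X_u,l_u)\big)\Big)^{-1/2}.$$

Exchanging $A_1$ and $A_2$ preserves the law of an offspring gene and changes its value by $\pm(A_1-A_2)(x^1-x^2)$. Since $\Pr(A_1\ne A_2)>0$, the gene at an open position satisfies $\mathcal Q(\cdot,cr)\le1-c$. Given the path weights, the probability in question is thus at most $C\Sigma^{-1/2}$, where

$$\Sigma=\sum_{u\text{ open}}\min(1,W_u^2).$$

We show that $\Sigma$ is large with high probability.

Let $p$ minimize $\phi$ on $[0,2]$. Let $S_b$ be a random walk whose steps have the law of $\ln|A_1|$, weighted by $d|A_1|^p/\phi(p)$. Then

$$\gamma:=E\sum_{u\text{ at depth }b}\min(1,W_u^2)=\phi(p)^b\,E\min\big(e^{-pS_b},e^{(2-p)S_b}\big).$$

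The drift of the walk is zero if $0<p<2$, nonnegative if $p=0$, and nonpositive if $p=2$. By the law of large numbers the last expectation is $e^{-o(b)}$. Fix $b$ with $\gamma>1$.

Let $h$ be a multiple of $b$, and let $w$ be a position at depth $j$. Cut each path of length $h$ from $w$ into blocks of length $b$. Give a block with path weight $W$ the factor $\min(1,W^2)/\gamma$. Let $X_w$ be the sum, over the open ancestors of $w$, of the products of these factors.

Richness and exchangeability give $EX_w\ge1/2$. The sum over all ancestors is a martingale in $h/b$. It is bounded in $L^2$ by the computation in (13), because the expected sum of the squared factors of one block level is at most $1/\gamma<1$. Hence $\Pr(X_w\ge1/4)\ge c$. The $X_w$ are independent of each other and of the weights $W_w$, and

$$\Sigma\ge\gamma^{h/b}\sum_w\min(1,W_w^2)X_w .$$

The number of $w$ with $W_w\ne0$ is a branching process in $j$. It cannot die out and has mean offspring number $\phi(0)>1$, so it tends to infinity. Choose $j_0$ such that for $j\ge j_0$, with probability at least $1-q/32$, some $w$ has $W_w\ne0$ and $X_w\ge1/4$.

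Restrict $j$ to $j_0\le j<j_0+b$. With probability at least $1-q/32$, all nonzero $|W_w|$ exceed a fixed positive constant. On these two events, $C\Sigma^{-1/2}\le q/16$ for all large $h$. □

**Theorem 4.** *Let $n\le N\le\infty$ and $0<\rho<1$, and let $A$ be expanding. Then RBGA makes no progress for $T=n/\ln^5n$ generations. Moreover, with probability tending to one, $\bar f(t)\ge cn(1+c)^t$ for all $t\le T$.*

**Proof:** Put $q=\rho^4/16$. Call a gene *$r$-spread* in a generation if two independent draws from its selected part are within $r$ of each other, in that gene, with probability at most $q$.

We claim that for every fixed large $k$, the expected number of genes that are $r$-spread at time $t$ but not $2r$-spread at time $t+k$ is $O(\ln^4n)$. The bound is uniform in $r$ and $t$.

Condition on the history up to generation $t$. Draw $\ell=\lceil\ln^2n\rceil$ pairs from the selected part of generation $t+k$. The event $\mathcal D$ of Lemma 3 fails with probability $O(\ell^2/n)$. We now intersect all events with $\mathcal D$, and consider only genes that are $r$-spread at time $t$.

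Under the free law, more than half of $d^h$ given positions fail to be open with probability at most $(2\sqrt q)^{d^h}$. The subtree of a position at depth $j$, together with its path to the root, has at most $j+2d^h$ inner positions. Apply Lemma 3 to these subtrees. Any $l$ given pedigrees all fail to be rich with probability at most $\pi^l$, where

$$\pi=d^j\rho^{-j-2d^h}(2\sqrt q)^{d^h}=(d/\rho)^j\,2^{-d^h}.$$

For large $k$, the probability that more than $q\ell/4$ of the pairs have a first member that is not rich is therefore at most $2^\ell\pi^{q\ell/4}\le e^{-\ell}$.

Call a gene *unlucky* if more than $q\ell/4$ of the pairs have a rich first member and are nevertheless within $2r$. By Lemma 8 and Hoeffding's inequality, this has free probability at most $e^{-c\ell}$ given the leaves, independently for different genes. By Lemma 3, there are $K$ or more unlucky genes with probability at most

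$$\rho^{-2\ell d^k}\big(ne^{-c\ell}\big)^K\le e^{-\ell},$$

if $K$ is a large constant.

So the expected number of genes under consideration with more than $q\ell/2$ pairs within $2r$ is $O(\ell^2)$. A gene that is not $2r$-spread at time $t+k$ has this property with conditional probability at least $1/2$. This proves the claim.

In generation $0$, a gene is $r_0$-spread whenever at most a fraction $\rho^2q$ of all ordered pairs of initial points are within $r_0$ in that gene. For a small constant $r_0$ this has probability at least $3/4$, independently for the genes. With probability tending to one it holds for at least $2n/3$ genes.

Fix a large $k_1$. Every $t\ge k_1$ is reached by windows of length $k_1$ followed by one window of length between $k_1$ and $2k_1$. The expected total loss in all these windows up to time $T$ is $O(T\ln^4n)=o(n)$. Thus, with probability tending to one, for every $k_1\le t\le T$ at least $n/2$ genes are $2^{\lfloor t/k_1\rfloor}r_0$-spread. Their variances give

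$$\bar f(t)\ge cn\,4^{t/k_1}.$$

This exceeds $na^2$ after a bounded number of generations. For bounded $t$, Lemma 1 and induction give $E\bar f(t)\le C^{t+1}n$ and $EZ(z_t)^2\le C^{t+1}/n$, with $Z$ as in Theorem 3. The inequality $f\ge n(a+Z)^2$ covers these generations. □

## 7 The number of parents

Theorems 2, 3 and 4 combine as follows.

**Corollary 1:** *Let $N=\infty$. Consider a blending operator with finite moments of all orders that has $\phi(2)\le1$ or is expanding. The following are equivalent.*

1. *Condition (2) holds.*
2. *For every $\rho$ sufficiently close to one, RBGA attains the order of UMDBGA:*
$$\limsup_{n\to\infty}t_\epsilon/\sqrt n=O(\ln(1/\epsilon))\quad\text{as }\epsilon\to0 .$$

For two parents, Lemma 2 leaves only the cases in which no progress is made.

**Corollary 2:** *For every blending two-parent operator with $-1/2\le\alpha\le3/2$ and every $0<\rho<1$ there is $c>0$ such that, for all population sizes $n\le N\le\infty$, RBGA makes no progress for $n^{1/2+c}$ generations.*

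**Example 1:** Let $\alpha$ be uniform in $[-y,1+y]$ with $0\le y\le1/2$. This is extended intermediate recombination [13], also called BLX-$y$ [8]. Here $\phi(2)=1/2+(1+2y)^2/6$. The variance is preserved for $y=(\sqrt3-1)/2$, but then $\phi(4)=11/10$. Corollary 2 applies for every $y$. It also applies to the fuzzy recombination of [16], for which $\phi(2)=13/12$.

**Example 2:** Simulated binary crossover [5], with random exchange of genes, has $\alpha=(1\pm\beta)/2$, where $\beta$ and $1/\beta$ have the same law. Its second moment is finite if the distribution index exceeds one. Put $h(\beta)=2^{-p}(|1+\beta|^p+|1-\beta|^p)$. Then $h(1/\beta)=\beta^{-p}h(\beta)$, so

$$\phi(p)=E\Big[h(\beta)\frac{1+\beta^{-p}}2\Big]\ge E\big[h(\beta)\beta^{-p/2}\big]>E\Big(\frac{1+\beta}{2\sqrt\beta}\Big)^p\ge1 .$$

The operator is expanding, and Theorem 4 applies.

**Example 3:** Let $A$ be a random permutation of $(2/3,2/3,-1/3)$. Then $\Theta\equiv1$, $\phi(4)=11/27$ and $\kappa=3$. For $N=\infty$, large $n$ and $\rho>11/27$, three parents give linear convergence with order $\sqrt n$ generations per digit. The four weights $(1/2,1/2,1/2,-1/2)$ do so for $\rho>1/4$.

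**Example 4:** For each gene, fit a normal distribution to the $d$ parents by maximum likelihood and sample from it. This is the operator $A_j=1/d+(g_j-\bar g)/\sqrt d$, with independent standard normal $g_j$. As $d$ grows it passes from recombination to the estimation of a distribution. We find

$$\phi(2)=1,\qquad\operatorname{Var}\Theta=\frac{2(d-1)}{d^2},\qquad\phi(4)=\frac{3d^2-2}{d^3},$$

and $\kappa=3+6d/(d^2-2d-2)$ for $d\ge3$. Condition (2) holds exactly for $d\ge6$. Table 1 shows the transition.

| $d$ | $\phi(4)$ | $\kappa$ | order of $t_\epsilon$ for small fixed $\epsilon$ and large $n$ |
|---|---|---|---|
| 2 | 5/4 | $\infty$ | at least $n^{1/2+c}$ |
| 3 | 25/27 | 21 | $\sqrt n\,\epsilon^{-2}$ |
| 4 | 23/32 | 7 | $\sqrt n\,\epsilon^{-1/4}$ |
| 5 | 73/125 | 69/13 | $\sqrt n\,\epsilon^{-1/26}$ |
| 6 | 53/108 | 51/11 | $\sqrt n\,\ln(1/\epsilon)$ |

**Table 1.** A normal distribution estimated from $d$ parents ($N=\infty$, and $\rho>\phi(4)$ for $d\ge3$). All five operators preserve the mean and variance of each gene exactly.

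## 8 Conclusion and outlook

Gene-wise recombination does not in general behave like sampling from the marginals. Preserving the variance is not enough. A two-parent blend that preserves it necessarily inflates the fourth moment, and selection then consumes the diversity before the population has moved. This gives a quantitative reason for the proposal of [12] to use distributions directly. It also shows that recombination can recover the same order of speed with a third parent, at least for an infinite population under mild selection.

The results are asymptotic in $n$, and several cases are not settled. Theorem 2 needs an infinite population and $\rho>\phi(4)$. Operators with $\phi(2)>1$ but $\phi(p)\le1$ for some $p<2$ are not classified. The exponent $c$ in Corollary 2 is small, and we do not know its best value. Discrete, line and gene pool recombination, elitism, mutation, and operators tuned with the dimension lie outside the theorems.

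The next question is whether the threshold $\kappa=5$ persists for every selected fraction and for populations of polynomial size.
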